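# A Distribution-Free Spectral Law for the Fisher Information of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For a two-layer ReLU network with Gaussian inputs and Gaussian hidden weights, $O(d^2)$ eigenvalues of the output-layer Fisher information carry about 97.7% of its trace, at any width. We determine how much of this concentration remains when both the inputs and the weights are arbitrary. Let $\rho$ be the fraction of the pre-activation energy that passes through the ReLU. We prove that the eigenvalues beyond the $N$th carry at most a fraction $C_d\,\rho^{-20/\sqrt d}N^{-3/(d-1)}$ of the trace. The exponent of $N$ is optimal, and the exponent of $\rho$ is optimal up to an absolute factor. As $\rho\to0$, the worst-case dimension of an approximating linear model is therefore $\rho^{-\Theta(\sqrt d)}$, where geometric partitioning alone gives $\rho^{-O(d)}$. For growing $d$, we obtain the sharp order $\exp(\tilde\Theta(\sqrt d))$ for layers with polynomial sparsity and a bounded peak ratio. Finally, we exhibit centered, whitened inputs of constant norm for which the top $\exp(d^{1/6})$ eigenvalues carry a vanishing share of the trace.

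## 1 Introduction

We ask how many dimensions are needed to approximate the function space of a ReLU network with one hidden layer, when nothing is known about how its hidden weights and its data were produced.

Let $x\in\mathbb R^d$ be the input, $W\in\mathbb R^{d\times m}$ the hidden weights, and $v\in\mathbb R^m$ the output weights. The model is
$$
y=f_v(x)+\epsilon,\qquad f_v(x)=X(x)^\top v,\qquad X(x)=(W^\top x)_+ ,
$$
where $t_+=\max\{t,0\}$ acts on each component and $\epsilon\sim N(0,1)$. The input distribution $p_X$ is only required to have a finite second moment. Biases are included by making one input coordinate constant. The Fisher information matrix of $v$ is $J=\mathbb E[XX^\top]$. We assume $J\ne0$, denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$, and put
$$
r_N=\frac{\sum_{i>N}\lambda_i}{\operatorname{tr}J},\qquad N_\varepsilon=\min\{N:r_N\le\varepsilon\}.
$$

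For Gaussian $p_X$ and Gaussian $W$, Takeishi, Iida and Takeuchi [2] found three leading clusters of eigenvalues. These contain $O(d^2)$ eigenvalues and, for large $d$, about 97.7% of the trace. Ho, Takeishi and Takeuchi [1] identified the corresponding functions with spherical harmonics of degree at most two; see also [4]. In the same setting, the known spectrum of the ReLU kernel [5, 6] gives $r_N\asymp N^{-3/(d-1)}$ at infinite width. These results rest on rotation invariance, and [1] lists general input distributions, finite width and data on manifolds as limitations. Trained weights depend on the data, so in general neither side has this invariance.

We show that a single number can take its place. Define the *transmission ratio*
$$
\rho=\frac{\mathbb E\|(W^\top x)_+\|^2}{\mathbb E\|W^\top x\|^2}\in(0,1].
$$
It equals $1/2$ for Gaussian inputs, and it is small for layers that fire rarely or weakly. Our main result is that, for every $p_X$, $W$ and $m$,
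$$
r_N\le C_d\,\rho^{-\gamma}N^{-3/(d-1)},\qquad \gamma=\min\{1,\,20/\sqrt d\}. \tag{1}
$$
Thus no choice of data and weights gives a slower power law than the Gaussian one. The decay can be delayed by a plateau, whose greatest possible length is $\rho^{-\Theta(\sqrt d)}$.

The bound with $\gamma=1$ follows by cutting the input space into small cells that few neurons cross. That idea comes from the approximation of zonoids by Matoušek [11] and Siegel [12], and we regard this case as essentially known. It gives $N_\varepsilon\le C_d(\varepsilon\rho)^{-(d-1)/3}$. The main work is to replace this power of $\rho$ by $\rho^{-O(\sqrt d)}$. We pass repeatedly to random subsets of the inputs and of the neurons, and choose new coordinates at every step. Each step has a bounded cost and removes a fraction of order $1/\sqrt d$ of the negative energy, while leaving the positive energy almost unchanged.

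The single step is inspired by Lovett's bound for the log-rank problem [13] and its proof by rounding due to Rothvoß [14]. Iterated density decrements for low-rank matrices are used by Sudakov and Tomon [15] and by Hunter, Milojević, Sudakov and Tomon [16]. Those works find one large constant submatrix of a matrix with integer or separated entries. Here the entries are arbitrary real numbers, and we need an exact decomposition of the whole matrix that controls all its singular values. Our lower bounds use the classical lifting of point–hyperplane incidences to halfspaces by squaring [17]. One of them starts from a hypercube configuration of the kind used in [16, 18].

Other studies of these spectra include mean-field calculations at random initialization [7] and lower bounds for fixed features under particular input distributions [8, 9]. Recent generalization bounds are expressed through the effective dimension of trained features [10]. We know of no earlier sharp bound on the trace share $r_N$ that holds for all weights and inputs.

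## 2 Preliminaries

### 2.1 Notations

Throughout, $d\ge2$ and $0<\varepsilon<1$. The letter $C$ denotes absolute constants, and $c_d,C_d$ denote positive constants that depend only on $d$. Their values may change between lines.

Let $w$ be a uniformly chosen column of $W$, counted with multiplicity and independent of $x$. We write $P$ and $\mathbb E$ for probability and expectation over $(x,w)$, and put $A(x,w)=w^\top x$. A *kernel* is a function of $(x,w)$. Products and functions of kernels are always taken entrywise. A *rectangle* $R$ is the product of a set of inputs and a set of neurons, and
$$
V(R)=\mathbb E[A^21_R],\qquad V_+(R)=\mathbb E[A_+^21_R].
$$
We also use the *activation rate* and the *peak ratio*,
$$
\alpha=P(A>0),\qquad \Pi=\frac{\operatorname{ess\,sup}A}{\mathbb E[A^2\mid A>0]^{1/2}}\ge1 .
$$

### 2.2 Fisher information and the function space

A kernel $B$ defines an operator from $L^2$ of the neurons to $L^2(p_X)$. Its Hilbert–Schmidt norm is $\|B\|_2=(\mathbb EB^2)^{1/2}$. Let $\|B\|_1$ be its trace norm, and let $e_N(B)$ be its $\|\cdot\|_2$-distance from the kernels of rank at most $N$. The squared singular values of $A_+$ are $\lambda_i/m$. Hence
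$$
r_N=\frac{e_N(A_+)^2}{\|A_+\|_2^2},\qquad \rho=\frac{\|A_+\|_2^2}{\|A\|_2^2},\qquad \operatorname{rank}A\le d .
$$
If $Q_N$ projects onto the first $N$ eigenvectors of $J$, then $\mathbb E(f_v-f_{Q_Nv})^2\le\lambda_{N+1}\|v\|^2$. For isotropic random $v$, the relative mean squared error of this $N$-dimensional model is $r_N$.

In proving upper bounds we may assume that $p_X$ has finite support. Indeed, Richter's theorem [19] says that the expectations of finitely many integrable functions are reproduced by a finitely supported probability measure. We apply it to the entries of $XX^\top$, to $\|W^\top x\|^2$ and to the number of active neurons. The atoms can be chosen in the set where $\max_wA\le\operatorname{ess\,sup}A$.

### 2.3 Facts on kernels

Call $G$ a *Gram kernel* if $G(x,w)=\langle a_x,b_w\rangle$ for vectors of norm at most one. Indicators of rectangles are examples. We use four standard facts.

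**(F1)** We have $\|B\|_1\le\sqrt{\operatorname{rank}B}\,\|B\|_2$ and $e_N(B_1+B_2)\le N^{-1/2}\|B_1\|_1+\|B_2\|_2$. The second inequality holds because the $(N+1)$th singular value of $B_1$ is at most $\|B_1\|_1/N$.

**(F2)** If $G$ is a Gram kernel, then $\|GB\|_1\le\|B\|_1$. For $B$ of rank one, expand the inner product in coordinates and apply Cauchy–Schwarz. The singular value decomposition gives the general case. Summing a geometric series, we also get $\|B/(1+G/2)\|_1\le2\|B\|_1$.

**(F3)** On a rectangle $R$ with $P(R)>0$, we can write $A(x,w)=\langle\xi_x,\zeta_w\rangle$ with $\xi_x,\zeta_w\in\mathbb R^d$ and
$$
\mathbb E[\|\xi_x\|^2\mid R]=\mathbb E[\|\zeta_w\|^2\mid R]\le\sqrt d\;\mathbb E[A^2\mid R]^{1/2}.
$$
To see this, take the singular value decomposition for the product measure $P(\cdot\mid R)$, and give the square root of each singular value to each side.

**(F4)** If $G$ is a Gram kernel on $R$, there is a random rectangle $R'\subseteq R$ such that
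$$
\Pr[(x,w)\in R']=\tfrac14\bigl(1+\tfrac12G(x,w)\bigr)\qquad\text{for all }(x,w)\in R .
$$
The real Grothendieck constant is less than $2$ [20]. Hence $G/2$ is the mean of $s_xt_w$ for some random signs $s_x,t_w$. Draw an independent fair sign $b$ and take $R'=\{x:s_x=b\}\times\{w:t_w=b\}$.

Expectation over such auxiliary randomness is denoted by $\mathsf E$.

## 3 Main Results

We state four theorems. The first two give the law in a fixed dimension, and the last two concern its dependence on $d$. All proofs are in the appendices.

**Theorem 3.1.** *Let $\gamma=\min\{1,20/\sqrt d\}$. For every input distribution with a finite second moment, every width, every $W$ and every $N\ge1$,*
$$
\sum_{i>N}\lambda_i\le C_d\,\rho^{-\gamma}N^{-3/(d-1)}\operatorname{tr}J .
$$
*In particular, $N_\varepsilon\le C_d\,\varepsilon^{-(d-1)/3}\rho^{-7\sqrt d}$.*

**Theorem 3.2.**

*(a) For every $N\ge1$ there is a network with Gaussian inputs, and hence $\rho=1/2$, such that $r_N\ge c_dN^{-3/(d-1)}$.*

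*(b) Let $k\ge1$ and $q\ge2$ be integers, and let $d\ge(k+2)(k+3)/2$. There are $p_X$ and $W$ with $\Pi=1$, $\alpha=(2kq^2)^{-1}$ and $\rho\ge\alpha^5$ such that*
$$
r_N\ge1-5q^{-1/2}\qquad\text{for all }N\le q^{k/4}.
$$
*Consequently, for $d\ge6$, Theorem 3.1 fails for every exponent $\gamma<1/(40\sqrt d)$, whatever the constant $C_d$.*

Part (a) restates the known Gaussian decay. Part (b) and Theorem 3.1 determine the worst case at any fixed trace share. For fixed $d\ge6$ and $\varepsilon$, the largest $N_\varepsilon$ among networks with transmission ratio at least $\rho$ is $\rho^{-\Theta(\sqrt d)}$ as $\rho\to0$, with absolute constants in the exponent.

The constant $C_d$ can be dispensed with when the peak ratio is moderate.

**Theorem 3.3.** *For every $p_X$ and $W$ with $\Pi<\infty$,*
$$
\log N_\varepsilon\le C\sqrt d\;\Pi\,\varepsilon^{-3/2}\log^2\frac{e\,\Pi}{\alpha\rho\varepsilon}.
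$$

For fixed $\varepsilon$, bounded $\Pi$ and $\alpha,\rho\ge d^{-O(1)}$, this gives $N_\varepsilon\le\exp(O(\sqrt d\log^2d))$. Theorem 3.2(b), with $q=100$ and the largest admissible $k$, gives networks in this class with $N_\varepsilon\ge\exp(\sqrt d/3)$ for all $\varepsilon<1/2$.

Call $p_X$ *standardized* if $\mathbb Ex=0$, $\mathbb Exx^\top=I_d$ and $\|x\|^2=d$ almost surely. This condition does not restore a polynomial bound.

**Theorem 3.4.** *For every sufficiently large $d$ there are a standardized $p_X$ and a matrix $W$ with unit columns such that the $\lfloor\exp(d^{1/6})\rfloor$ largest eigenvalues of $J$ carry a fraction $O(d^{-1/100})$ of its trace.*

**Remark.** Standardization does give a bound that depends on $d$ and $\varepsilon$ alone. For a unit vector $w$, put $Z=w^\top x$. Then
$$
1=\mathbb EZ^2\le\sqrt d\,\mathbb E|Z|=2\sqrt d\,\mathbb EZ_+ .
$$
Hence $\mathbb EZ_+^2\ge1/(4d)$, and Theorem 3.1 applies with $\rho\ge1/(4d)$.

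Theorem 3.1 also controls individual eigenvalues. For $N\ge2$ we have $\frac N2\lambda_N\le\sum_{i>\lfloor N/2\rfloor}\lambda_i$, and so
$$
\lambda_N\le C_d\,\rho^{-\gamma}N^{-(d+2)/(d-1)}\operatorname{tr}J\qquad(N\ge1). \tag{2}
$$
By Section 2.2, this bounds the error of the $N$-dimensional model uniformly over $\|v\|\le1$. Comparing a sum with an integral, we further obtain
$$
\log\det(I+nJ)\le C_d\bigl(n\rho^{-\gamma}\operatorname{tr}J\bigr)^{(d-1)/(d+2)}. \tag{3}
$$
Now let $p_X$ be the empirical distribution of any $n$ inputs. The Bayes code with prior $v\sim N(0,I_m)$ has redundancy at most $\frac12\|v\|^2+\frac12\log\det(I+nJ)$. Thus (3) gives a description length bound, in the spirit of [3], for every design and every fixed hidden layer.

## 4 Examples

The two networks behind the lower bounds can be analyzed without simulation. In both, the inputs are quadratic features of a discrete vector, and each neuron detects one linear equation in that vector.

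### 4.1 Inputs from a grid

Let $M=kq^2$. Draw $u\in\{0,\dots,q-1\}^k$ and $a\in\{0,\dots,M-1\}$ independently and uniformly. Let $x$ list all monomials of degree at most two in $(u,a)$, padded with zeros. There is one neuron for each $z\in\{0,\dots,q-1\}^k$ and $b\in\{0,\dots,2M-1\}$, with pre-activation
$$
A=1-(u^\top z+a-b)^2 .
$$
This is linear in $x$, and $A_+$ is the indicator of $u^\top z+a=b$. The neurons resolve $k$ independent directions at the cost of about $k^2/2$ input coordinates. This is the source of the square root.

### 4.2 Standardized inputs

Let $k\ge2$ be the largest even integer with $k^5\le d$, and put $p=k^{-3}$. Draw $u\in\{\pm1\}^k$ uniformly and $b\sim\mathrm{Bernoulli}(p)$ independently. The first $d_0=1+\binom k2$ input coordinates are
$$
x'=\left(\frac{b-p}{\sqrt{p(1-p)}},\ \Bigl(\frac{b\,u_iu_j}{\sqrt p}\Bigr)_{i<j}\right).
$$
They are centered and orthonormal, and $\|x'\|^2\le d_0/p\le d$. Each remaining coordinate is an independent fair sign multiplied by $\sqrt{(d-\|x'\|^2)/(d-d_0)}$. The resulting distribution is standardized.

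There is one neuron for each $z\in\{\pm1\}^k$, with pre-activation
$$
A=(1-k)\frac{b-p}{1-p}-2b\sum_{i<j}u_iu_jz_iz_j=
\begin{cases}1-(u^\top z)^2,&b=1,\\ (k-1)p/(1-p),&b=0.\end{cases}
$$
All weight vectors have the same norm, so a common rescaling makes them unit vectors.

## 5 Conclusion and Discussion

Two features of the Gaussian theory have different fates. The tail exponent $3/(d-1)$ and the independence of the width hold for all data and all weights, once the transmission ratio is taken into account. The count $O(d^2)$ does not: it can fail by a superpolynomial factor on standardized data.

Sparse activation can lengthen the leading part of the spectrum, but by much less than a covering argument suggests. Its effect is at most $\rho^{-O(\sqrt d)}$, and neurons that detect linear equations through quadratic features attain this order. Since $p_X$ is arbitrary, the upper bounds also apply to the last hidden layer of a deep network, with $d$ the linear dimension of its input.

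## 6 Limitations

First, Theorem 3.1 is a statement for fixed $d$. We have not tracked $C_d$, which is large. The exponent $\gamma$ is below one only for $d>400$, and the constants $20$ and $1/40$ are not optimized.

Second, we have not determined the growth of $N_\varepsilon$ in $d$ without a condition on $\Pi$. In particular, if $x$ and $-x$ have the same law, then $\rho=1/2$, and we do not know whether $N_\varepsilon$ is polynomial in $d$ for all $W$. The inputs in Theorem 3.4 are not symmetric.

Third, as in [1], $J$ is the Fisher information of the output weights. The block of the hidden weights involves the derivative of the ReLU and is not covered.

# Appendix

## A Proof of Theorem 3.1

Put $d'=d-1$. We use two lemmas, which are proved in Appendices E and F.

**Lemma A.1.** *For every rectangle $R$ we can write $A_+1_R=\sum_{k\ge0}D_k^R$, where $D_k^R$ vanishes outside $R\cap\{A>0\}$ and*
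$$
\operatorname{rank}D_k^R\le C_d2^{kd'},\qquad \|D_k^R\|_2^2\le C_d8^{-k}V(R).
$$

**Lemma A.2.** *There is $\theta=\theta(d)\in(0,1)$ with the following property. If $V_+(R)<\theta V(R)$, then there is a Gram kernel $G$, vanishing outside $R$, such that*
$$
G\ge0\ \text{ on }\{A>0\},\qquad G\le\frac1{100d},\qquad \mathbb E[A^2G]\le-\frac{0.9}{\sqrt d}\,V(R).
$$

Apply Lemma A.1 to the full rectangle, and truncate the series when the sum of the rank bounds would exceed $N$. This gives $e_N(A_+)^2\le C_dN^{-3/d'}\|A\|_2^2$, which is the theorem with $\gamma=1$. We may therefore assume $d>400$ and $\gamma=20/\sqrt d$.

**A random sequence of rectangles.** Let $R_0$ be the full rectangle. If $V_+(R_j)\ge\theta V(R_j)$, stop and put $\tau=j$. Otherwise take $G_j$ from Lemma A.2 and draw $R_{j+1}\subseteq R_j$ by (F4). Conditionally on the past,
$$
\mathsf E[4V(R_{j+1})]\le\Bigl(1-\frac{0.45}{\sqrt d}\Bigr)V(R_j),\qquad
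\mathsf E[4V_+(R_{j+1})]\le\Bigl(1+\frac1{200d}\Bigr)V_+(R_j).
$$
By induction,
$$
\mathsf E[1_{\tau\ge j}4^jV(R_j)]\le e^{-0.45j/\sqrt d}\|A\|_2^2,\qquad
\mathsf E[1_{\tau\ge j}4^jV_+(R_j)]\le e^{j/(200d)}\|A_+\|_2^2. \tag{4}
$$
Put $U_j=\mathsf E[1_{\tau=j}4^jV(R_j)]$. It is at most the first bound in (4). By the stopping rule, it is also at most $\theta^{-1}$ times the second. The geometric mean of these bounds, with weights $\gamma$ and $1-\gamma$, gives
$$
U_j\le\theta^{-1}\rho^{-\gamma}e^{-8.9j/d}\|A_+\|_2^2 . \tag{5}
$$

**An exact decomposition.** On $\{\tau\ge j\}$ define the kernel
$$
\Omega_j=4^j\,1_{R_j}\prod_{i<j}(1+G_i/2)^{-1}.
$$
By (F4), for each $(x,w)$ the sequence $\Omega_{\min(j,\tau)}(x,w)$ is a nonnegative martingale with mean one. On $\{A>0\}$ we have $G_i\ge0$, and hence $\Omega_j\le4^j1_{R_j}$.

Every pair $(x,w)$ has positive probability. The first bound in (4) therefore shows that $\mathsf E[1_{\tau>j}\Omega_j]\to0$ at each pair with $A>0$. It follows that $\sum_j\mathsf E[1_{\tau=j}\Omega_j]=1$ on $\{A>0\}$. By Lemma A.1,
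$$
A_+=\sum_{j\ge0}\sum_{k\ge0}F_{jk},\qquad F_{jk}=\mathsf E\bigl[1_{\tau=j}\,\Omega_jD_k^{R_j}\bigr].
$$

**Two bounds for each term.** Since $\mathsf E[1_{\tau=j}\Omega_j]\le1$, Cauchy–Schwarz gives, entrywise,
$$
F_{jk}^2\le\mathsf E\bigl[1_{\tau=j}\Omega_j(D_k^{R_j})^2\bigr]\le\mathsf E\bigl[1_{\tau=j}4^j(D_k^{R_j})^2\bigr].
$$
The last step uses that $D_k^{R_j}$ is supported on $\{A>0\}$. Hence
$$
\|F_{jk}\|_2\le C_d\,2^{-3k/2}U_j^{1/2}. \tag{6}
$$
Together with (5), this shows that the double series converges absolutely.

By (F2), multiplication by $\Omega_j$ increases the trace norm by a factor of at most $8^j$. Jensen's inequality gives $\mathsf E[1_{\tau=j}V(R_j)^{1/2}]\le2^{-j}U_j^{1/2}$. With (F1) and Lemma A.1, we obtain
$$
\|F_{jk}\|_1\le C_d\,4^j\,2^{k(d'-3)/2}U_j^{1/2}. \tag{7}
$$

**Summation.** Let $t_j=(N/16^j)^{1/d'}$. Let $B_1$ be the sum of the $F_{jk}$ with $2^k\le t_j$, and let $B_2$ be the sum of the others. Since $d'>3$, summing the geometric series in (7) and (6) gives
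$$
\|B_1\|_1\le C_d\sum_j4^jt_j^{(d'-3)/2}U_j^{1/2}=C_d\sqrt N\sum_jt_j^{-3/2}U_j^{1/2},
\qquad
\|B_2\|_2\le C_d\sum_jt_j^{-3/2}U_j^{1/2}.
$$
By (F1),
$$
e_N(A_+)\le C_d\,N^{-3/(2d')}\sum_{j\ge0}\bigl(4096^{\,j/d'}U_j\bigr)^{1/2}.
$$
For $d>400$ we have $(\log4096)/d'<8.4/d$. By (5), the series is at most $C_d\rho^{-\gamma/2}\|A_+\|_2$. Squaring proves the first assertion. The second follows because $\gamma d'/3\le7\sqrt d$. ∎

## B Proof of Theorem 3.2

**(a)** Take standard Gaussian inputs and independent standard Gaussian weights. By the law of large numbers in the trace norm, the operator $m^{-1}\sum_iX_i\otimes X_i$ on $L^2(p_X)$ converges almost surely to the ReLU kernel operator.

The eigenfunctions of the limit are $\|x\|$ times spherical harmonics. For large even degree $l$, the eigenvalue is of order $l^{-d-2}$ and its multiplicity is of order $l^{d-2}$ [5, 6]. The eigenvalues beyond the $N$th therefore sum to at least $c_dN^{-3/(d-1)}$. A sufficiently large $m$ gives the claim.

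**(b)** Use the network of Section 4.1. For each $(u,a,z)$, exactly one $b$ satisfies $u^\top z+a=b$. Hence $\alpha=1/(2M)$ and $\Pi=1$. Since $|u^\top z+a-b|<2M$, we have $|A|\le(2M)^2$ and $\rho\ge\alpha^5$.

Regard $A_+$ as an ordinary zero-one matrix. It has $Mq^{2k}$ ones, and it consists of half of the rows of
$$
\widetilde B_{(u,a),(z,b)}=1\{u^\top z+a\equiv b \bmod 2M\},\qquad a,b\in\mathbb Z_{2M}.
$$
Deleting rows does not increase singular values, so it is enough to bound those of $\widetilde B$. The Fourier transform in $a$ and $b$ turns $\widetilde B$ into the direct sum of the matrices $E_l^{\otimes k}$ for $l\in\mathbb Z_{2M}$, where
$$
E_l=\bigl(e^{\pi\mathrm i\,lst/M}\bigr)_{0\le s,t<q}.
$$
Each block $E_l^{\otimes k}$ has squared Frobenius norm $q^{2k}$.

The average over $l$ of $\operatorname{tr}[(E_lE_l^*)^2]$ counts the solutions of $(s-s')(t-t')\equiv0\pmod{2M}$. As $q^2<2M$, a solution has $s=s'$ or $t=t'$, so there are at most $2q^3$ of them. By Markov's inequality, the spectral norm satisfies $\|E_l\|^4\le q^{7/2}$ for all but a fraction $2q^{-1/2}$ of the indices $l$. Count the exceptional blocks in full, and bound every other squared singular value by $q^{7k/4}$. This gives
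$$
1-r_N\le\frac{2q^{-1/2}\cdot2Mq^{2k}+Nq^{7k/4}}{Mq^{2k}}\le5q^{-1/2}\qquad(N\le q^{k/4}).
$$

Finally, let $d\ge6$ and take the largest admissible $k$. Then $d\le(k+3)(k+4)/2-1\le9k^2$. Suppose that the inequality of Theorem 3.1 holds with some $\gamma\ge0$. Taking $N=\lfloor q^{k/4}\rfloor$ and letting $q\to\infty$ forces $10\gamma\ge3k/(4(d-1))$. Hence $\gamma\ge1/(40\sqrt d)$. ∎

## C Proof of Theorem 3.3

Rescale so that $A\le1$ and $\|A_+\|_2^2=\alpha/\Pi^2$. Put
$$
L=\log\frac{e\Pi}{\alpha\rho\varepsilon},\quad \delta=\frac\varepsilon{40},\quad
T=\Bigl\lceil32\sqrt d\,\log\frac{\Pi}{\delta\sqrt{\alpha\rho}}\Bigr\rceil,\quad
s_0=\frac{T}{\delta\sqrt d},\quad K=8\sqrt d\,s_0 .
$$
Then $T\le C\sqrt d\,L$ and $s_0\ge8$.

**The sequence of rectangles.** Start from the full rectangle, and stop at any empty rectangle. At a nonempty rectangle $R$, put $s^2=\mathbb E[A^2\mid R]$, take $\xi,\zeta$ from (F3), and make one of two moves. We follow the potential $\Phi(R)=\sqrt{V(R)P(R)}$.

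*If $s\ge s_0$*, put $a_x^2=\|\xi_x\|^2+\sqrt d\,s$ and $b_w^2=\|\zeta_w\|^2+\sqrt d\,s$. Draw $R'$ by (F4) with the Gram kernel $G=A/(a_xb_w)$. This kernel has the sign of $A$, and $G\le1/(\sqrt d\,s)$. By Hölder's inequality,
$$
s^2\le\mathbb E\bigl[A^2|G|\bigm|R\bigr]^{2/3}\,\mathbb E\bigl[a_x^2b_w^2\bigm|R\bigr]^{1/3},
\qquad \mathbb E\bigl[a_x^2b_w^2\bigm|R\bigr]\le4ds^2 .
$$
Thus $\mathbb E[A^2|G|\mid R]\ge s^2/(2\sqrt d)$. Since $G=2G_+-|G|$ and $s\ge8$, we get $\mathbb E[A^2G\mid R]\le-s^2/(4\sqrt d)$. By Cauchy–Schwarz,
$$
\mathsf E[4\Phi(R')]\le\Bigl(1-\frac1{8\sqrt d}\Bigr)^{1/2}\Bigl(1+\frac1{16\sqrt d}\Bigr)^{1/2}\Phi(R)\le e^{-1/(32\sqrt d)}\Phi(R).
$$

*If $s<s_0$*, split the inputs according to whether $\|\xi_x\|^2\le K$, and the neurons according to whether $\|\zeta_w\|^2\le K$. Let $R'$ be one of the four resulting rectangles, chosen uniformly. Stop if it is the one on which both inequalities hold. On that rectangle, $A/K$ is a Gram kernel. By Markov's inequality, the other three have total probability at most $P(R)/4$. Their potentials therefore sum to at most $\Phi(R)/2$.

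Let $\tau$ be the index of the stopping rectangle, and put $U=\mathsf E[1_{\tau>T}4^T1_{R_T}]$. Since $A_+^2\le|A|$, we have $V_+\le\Phi$. Hence
$$
\mathbb E[A_+^2U]\le e^{-T/(32\sqrt d)}\|A\|_2\le\delta\|A_+\|_2^2. \tag{8}
$$
Each move multiplies the conditional mean of $4^j1_{R_j}(x,w)$ by at most $1+\delta/(2T)$, and by at least one if $A(x,w)>0$. So the kernel $Z=\mathsf E[1_{\tau\le T}4^\tau1_{R_\tau}]$ satisfies
$$
0\le Z\le1+\delta\ \text{ everywhere},\qquad Z\ge1-U\ \text{ on }\{A>0\}. \tag{9}
$$

**A polynomial on the final rectangles.** We use the following result [21, Lemma 25]. For $0<\beta,\eta<1/2$, there is a real polynomial of degree $O(\beta^{-1}\log(1/\eta))$ that is bounded by one in absolute value on $[-2,2]$ and is within $\eta$ of the sign function on $[-2,2]\setminus(-\beta,\beta)$.

Put $h=\sqrt\delta/\Pi$. A shift and an affine change give a polynomial $g:[-1,1]\to[0,1]$ with $g\le\delta\rho$ on $[-1,0]$ and $g\ge1-\delta$ on $[h/K,1]$. Its degree satisfies
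$$
D\le C\frac Kh\log\frac1{\delta\rho}\le C\sqrt d\,\Pi\,\varepsilon^{-3/2}L^2 .
$$
The Chebyshev coefficients of $g$ are at most $2$ in absolute value. The absolute values of the coefficients of the $l$th Chebyshev polynomial sum to at most $3^l$. Hence those of $g$ sum to at most $3^{D+1}$.

Let $H=Z\,g(A/K)$. We bound $\mathbb E\bigl[A^2|H-1_{A>0}|\bigr]$ on three sets, using (8) and (9).

- On $\{A\le0\}$, the contribution is at most $2\delta\rho\|A\|_2^2=2\delta\|A_+\|_2^2$.
- On $\{0<A<h\}$, it is at most $h^2\alpha=\delta\|A_+\|_2^2$.
- On $\{A\ge h\}$, we have $|H-1|\le\delta+U$, so it is at most $2\delta\|A_+\|_2^2$.

Since $|H-1_{A>0}|\le2$, it follows that
$$
\|A_+-AH\|_2^2\le10\delta\|A_+\|_2^2=\tfrac\varepsilon4\|A_+\|_2^2 .
$$
Applying (F2) on each stopping rectangle gives
$$
\|AH\|_1\le4^T3^{D+1}\|A\|_1\le4^T3^{D+1}\sqrt{d/\rho}\,\|A_+\|_2 .
$$
By (F1), $r_N\le\varepsilon$ as soon as $N\ge4\cdot16^T9^{D+1}d/(\rho\varepsilon)$. Taking logarithms proves the theorem. ∎

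## D Proof of Theorem 3.4

Use the network of Section 4.2. Let $g(u)=1\{\sum_iu_i=0\}$ on $\{\pm1\}^k$, with Walsh coefficients $\hat g(S)$. When $b=1$, the activation of neuron $z$ is $g(u_1z_1,\dots,u_kz_k)$. When $b=0$, all activations are equal. Hence $J/m$ is the sum of a matrix with eigenvalues $p\,\hat g(S)^2$ and a positive semidefinite matrix of trace at most $2k^2p^2$.

For even $j$, put $a_j=2^{-j}\binom j{j/2}\asymp(j+1)^{-1/2}$. The first matrix has trace $p\,\mathbb Eg^2=pa_k$. The second thus carries a fraction $O(k^{5/2}p)=O(k^{-1/2})$ of the total trace.

On the support of $g$ we have $\prod_i(1+tu_i)=(1-t^2)^{k/2}$. Comparing coefficients and using symmetry, we see that $\hat g(S)=0$ for odd $|S|$. For even $|S|=j$,
$$
|\hat g(S)|=a_k\binom{k/2}{j/2}\Big/\binom kj,\qquad
\frac1{a_k}\sum_{|S|=j}\hat g(S)^2=a_ja_{k-j}.
$$

Let $l=\lceil k^{9/10}\rceil$, which is at most $k/2$ for large $k$. The levels with $\min\{j,k-j\}<l$ carry a fraction $O(\sqrt{l/k})=O(k^{-1/20})$ of the first trace. At every other level, each eigenvalue carries a fraction at most $1/\binom kl\le2^{-l}$. Therefore
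$$
1-r_N\le O(k^{-1/20})+N2^{-l}.
$$
Since $k\asymp d^{1/5}$, the last term is negligible for $N\le\exp(d^{1/6})$, and the first is $O(d^{-1/100})$. ∎

## E Proof of Lemma A.1

We use the weighted cutting theorem [22, 23]. Suppose that finitely many hyperplanes in $\mathbb R^{d'}$ have total weight at most one, and let $r\ge1$. Then $\mathbb R^{d'}$ is covered by at most $C_dr^{d'}$ closed, full-dimensional convex polyhedra, such that the hyperplanes meeting the interior of any one of them have total weight at most $1/r$.

The lemma is trivial if $V(R)=0$. Otherwise condition on $R$, take $\xi,\zeta$ from (F3), and put $S=\mathbb E\|\xi_x\|^2=\mathbb E\|\zeta_w\|^2$. Inputs with $\xi_x=0$ can be ignored. Assign every other input to a facet of the cube $[-1,1]^d$ that contains $\hat\xi_x=\xi_x/\|\xi_x\|_\infty$.

Fix $r=2^k$ and a facet, and identify the affine hull of the facet with $\mathbb R^{d'}$. Apply the cutting theorem to the union of two families.

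- For each neuron $w$ such that $\langle\cdot,\zeta_w\rangle$ is not constant on the hull, take its zero set, with weight $P(w)\|\zeta_w\|^2/(2S)$.
- Take the $d'r$ hyperplanes on which one free coordinate equals $-1+2t/r$, for $t=1,\dots,r$. Give each of them weight $1/(2d'r)$.

The interior of a polyhedron meets at most $2d'$ hyperplanes of the second family. Its intersection with the facet therefore has diameter at most $C_d/r$. Assign each input to one polyhedron that contains $\hat\xi_x$. Over all facets, this divides the inputs into at most $C_dr^{d'}$ cells.

Define $B_k(x,w)=A(x,w)$ if $A(x',w)\ge0$ for every $x'$ in the cell of $x$, and $B_k(x,w)=0$ otherwise. Then $0\le B_k\le A_+$. The kernel $B_k$ has rank at most $d$ on each cell, so its total rank is at most $C_dr^{d'}$.

If $B_k(x,w)\ne A_+(x,w)$, then $A(x,w)>0>A(x',w)$ for some $x'$ in the same cell. In that case the hyperplane of $w$ meets the interior of the polyhedron, and
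$$
A(x,w)\le\|\xi_x\|_\infty\langle\hat\xi_x-\hat\xi_{x'},\zeta_w\rangle\le C_dr^{-1}\|\xi_x\|\,\|\zeta_w\| .
$$
For fixed $x$, these neurons satisfy $\sum_wP(w)\|\zeta_w\|^2\le2S/r$. Hence
$$
\mathbb E[(A_+-B_k)^2\mid R]\le C_dr^{-3}S^2\le C_d8^{-k}\,\mathbb E[A^2\mid R].
$$
Extend $B_k$ by zero outside $R$. The kernels $D_0^R=B_0$ and $D_k^R=B_k-B_{k-1}$ have the required properties. ∎

## F Proof of Lemma A.2

Put $\eta=1/(100d)$. Fix a partition of the unit sphere of $\mathbb R^d$ into $M=M(d)$ sets of diameter at most $\eta/4$, and let $\theta=\eta^4/(4M^2)$.

Condition on $R$ and rescale so that $\mathbb EA^2=1$. Take $\xi,\zeta$ from (F3), with common mean square $S\le\sqrt d$. Reweight the inputs by $\|\xi_x\|^2/S$ and the neurons by $\|\zeta_w\|^2/S$. Let $\mathbb E'$ be the expectation under the resulting product probability measure. For nonzero $\xi_x$ and $\zeta_w$, put
$$
c(x,w)=\frac{\langle\xi_x,\zeta_w\rangle}{\|\xi_x\|\,\|\zeta_w\|}.
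$$
For every kernel $B$ we have $\mathbb E[A^2B]=S^2\,\mathbb E'[c^2B]$. In particular,
$$
\frac1d\le\mathbb E'c^2=S^{-2}\le1,\qquad \mathbb E'c_+^2=S^{-2}\,\mathbb EA_+^2<\theta .
$$

Group the inputs according to the part of the sphere that contains $\xi_x/\|\xi_x\|$. Call a group *heavy* if its reweighted probability is at least $\eta/M$. Do the same for the neurons. On each side, the groups that are not heavy have total probability at most $\eta$. Let $G=c$ when $x$ and $w$ both lie in heavy groups, and let $G=0$ otherwise. This is a Gram kernel, and it is nonnegative on $\{A>0\}$.

Suppose that $G(x,w)>\eta$ for some pair. Then $c>\eta/2$ on the whole product of the two groups, which has reweighted probability at least $\eta^2/M^2$. This gives $\mathbb E'c_+^2\ge\theta$, a contradiction. Hence $G\le\eta$.

Finally, $\mathbb E'G^2\ge S^{-2}-2\eta\ge0.98\,S^{-2}$. Jensen's inequality gives $\mathbb E'|G|^3\ge0.97\,S^{-3}$, while $\mathbb E'G_+^3\le\eta S^{-2}$. Therefore
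$$
\mathbb E[A^2G]=S^2\,\mathbb E'G^3=S^2\bigl(2\,\mathbb E'G_+^3-\mathbb E'|G|^3\bigr)\le2\eta-\frac{0.97}{S}\le-\frac{0.9}{\sqrt d}.
$$
Undoing the rescaling and the conditioning proves the lemma. ∎
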